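# Polyhedral Properties of the Network Restoration Problem: Simultaneous Failures on Parallel Paths and a Single-Failure Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The network restoration problem asks for the cheapest integer spare capacities that allow the traffic on failed links to be rerouted. Magnanti and Wang described the convex hull of its solutions for one failure in a network of parallel edges. We extend their theorem in two directions, keeping their setting of line restoration, unit facilities and integer data.

First, we describe the convex hull in the original variables for parallel path networks in which any $p$ links on distinct paths may fail together, with arbitrary integer bounds on the capacities. Separation takes one sort and linear additional work.

Second, for single failures and binary data, we classify all minor-closed classes of networks. Suppose that, for some $N$, every 2-connected member of the class has at most $N$ nodes of degree greater than $N$. Then the convex hull has a polynomial-size extended formulation within each unit cube, and optimization and separation take polynomial time. On every other minor-closed class the problem is NP-hard.

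## 1. Introduction

A transmission network survives a cable cut by moving the interrupted traffic onto capacity that was installed in advance and left idle. This capacity is bought in whole units, and further links may fail before the first is repaired. Planning it leads to integer programs with weak linear relaxations. Cutting plane methods for these programs draw on the convex hulls of special networks. It is therefore useful to know which failure models and topologies have a tractable convex hull.

The closest earlier work is that of Magnanti and Wang [15]. They introduced the $Q$-subset inequalities and proved that, together with the cutset and nonnegativity constraints, these describe the convex hull for two nodes joined by parallel edges under a single failure. Balakrishnan, Magnanti, Sokol and Wang [1, 2] developed cutting planes for general networks with one or several facility types. Bienstock and Muratore [4] found facets of related polyhedra for the failure of an edge or a node. Brightwell, Oriolo and Shepherd [5] studied capacity reservations that preserve a given flow value between two nodes when several arcs fail. On parallel arcs, their problem is the case of our model with no working flows.

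This paper has two main results.

1. **Simultaneous failures (Theorem 4.1).** Consider $k$ parallel paths, with integer lower and upper bounds on the capacities, in which any $p<k$ edges on distinct paths may fail. One new family, the $(Q,R)$-subset inequalities, completes the description of the convex hull. Theorem 5.2 of [15] is the case of one failure, one edge per path and no added bounds. Our theorem also corrects the extension to longer paths stated in [15]; see Remark 2.

2. **General topologies (Theorems 5.1 and 6.1).** Say that a minor-closed class has *few hubs* if, for some $N$, each of its 2-connected members has at most $N$ nodes of degree greater than $N$. For single failures on such a class, we construct a polynomial-size extended formulation of the convex hull within any given unit cube, and we optimize and separate over the whole hull in polynomial time. This covers, for example, all networks with a fixed number of nodes of degree at least three; parallel path networks have at most two. On every minor-closed class without few hubs, the problem is NP-hard for binary data.

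To our knowledge, neither result was known. We credit the techniques we borrow where we use them.

Section 2 sets out the models, and Section 3 derives the new inequalities. Section 4 proves that they give the convex hull for parallel paths. Sections 5 and 6 prove the two halves of the classification, and Section 7 concludes.

## 2. Problem Description

### 2.1. Problem assumptions

A network $G=(V,E)$ is an undirected multigraph without loops. We assume the following throughout.

1. Each edge $e$ carries a demand $d_e\in\mathbb Z_+$.
2. When $e$ fails, $d_e$ units must be sent between its ends over the spare capacity of the surviving edges. The flow may split arbitrarily.
3. The spare capacity $y_e$ is a nonnegative integer and has a linear cost. Routing is free.
4. Demands and costs are written in binary.

We write $y(H)=\sum_{e\in H}y_e$, and $\delta(W)$ for the set of edges with exactly one end in $W\subseteq V$.

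### 2.2. Integer programming models

**Model (NRP): one failure in a general network.** Let $P(G,d)$ be the set of vectors $y\ge0$ with

$$y(\delta(W)\setminus\{e\})\ge d_e\qquad\text{for all }W\subseteq V\text{ and }e\in\delta(W).\tag{2.1}$$

By the max-flow min-cut theorem, the feasible set is $X(G,d)=P(G,d)\cap\mathbb Z^E$.

**Model (PP): several failures on parallel paths.** Two terminals are joined by internally disjoint paths $P_j$, for $j\in K=\{1,\dots,k\}$. Fix $p$ with $1\le p<k$. Any set of at most $p$ edges on distinct paths may fail. (Two failures on one path would disconnect the network.) The demands of the failed edges must be restored simultaneously, along with a further $L\in\mathbb Z_+$ units between the terminals. We also impose

$$\ell_e\le y_e\le u_e\qquad\text{for all }e\in E,\tag{2.2}$$

where $\ell_e\in\mathbb Z_+$ and $u_e\in\mathbb Z_+\cup\{\infty\}$. Lower bounds can represent existing capacity.

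The demand of a failed edge must traverse every other edge of its own path. We account for this once and for all by raising each $\ell_e$, if necessary, to the largest demand of another edge on the same path.

It remains to carry the traffic from one terminal to the other on the intact paths. Put

$$\hat d_j=\max_{e\in P_j}d_e,\qquad \hat u_j=\min_{e\in P_j}u_e,\qquad \hat y_j=\min_{e\in P_j}y_e,\qquad D_Q=\sum_{j\in Q}\hat d_j .$$

The feasible set $X$ consists of the integer vectors that satisfy (2.2) and the *cutset inequalities*

$$\sum_{j\notin F}y_{e_j}\ge L+D_F\qquad\text{for all }F\subseteq K\text{ with }|F|=p\text{ and all choices }e_j\in P_j.\tag{2.3}$$

These imply the constraints for fewer than $p$ failures.

## 3. A New Family of Valid Inequalities

This section and the next concern Model (PP). Magnanti and Wang organize the solutions by their total capacity. With several failures we use a threshold instead. This is the usual device for a sum of $p$ largest terms; see, for example, [3].

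**Lemma 3.1.** *A vector $y$ satisfies (2.3) if and only if some real $t$ satisfies*

$$\sum_{j\in K}\min\{\hat y_j,\ t-\hat d_j\}\ge L+pt,\tag{3.1}$$

*or equivalently*

$$\sum_{j\notin Q}\hat y_j+(|Q|-p)\,t\ge L+D_Q\qquad\text{for all }Q\subseteq K.\tag{3.2}$$

*If $y$ is integer, then $t$ can be chosen integer.*

**Proof.** Expanding the minima in (3.1) gives (3.2), and the sets with $|Q|=p$ give (2.3). Conversely, let $F$ index the $p$ largest values of $\hat y_j+\hat d_j$, and let $t$ be the smallest of these $p$ values. The left side of (3.1) is then $\sum_{j\notin F}\hat y_j+pt-D_F$, which is at least $L+pt$ by (2.3). ■

Partition $K$ into sets $Q$, $U$ and $S$, with $\hat u_j<\infty$ for $j\in U$. Choose an edge $f_j\in P_j$ for each $j\in S$, and put

$$q=|Q|,\qquad B=L+D_Q-\sum_{j\in U}\hat u_j-\sum_{j\in S}\ell_{f_j},\qquad s(y)=\sum_{j\in S}(y_{f_j}-\ell_{f_j}).$$

Whenever $(y,t)$ satisfies (2.2) and (3.2), we have

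$$s(y)\ge0\qquad\text{and}\qquad s(y)+(q-p)\,t\ge B.\tag{3.3}$$

Now suppose that $q>p$, and define

$$\eta=\left\lceil \frac{B}{q-p}\right\rceil,\qquad r=B-(q-p)(\eta-1)\in\{1,\dots,q-p\}.$$

For a set $R\subset Q$ with $|R|<p$ and edges $e_j\in P_j$ for $j\notin R$, the **$(Q,R)$-subset inequality** is

$$\frac{\sum_{j\notin R}y_{e_j}-L-D_R}{p-|R|}+\frac{s(y)}{r}\ \ge\ \eta.\tag{3.4}$$

**Example 3.1.** Take five parallel edges with $d=(5,5,5,6,5)$, and let $p=2$, $L=0$, $\ell=0$ and $u=\infty$. The point $(5.5,5.5,5.5,4.5,0)$ satisfies (3.1) with $t=10.5$. For $Q=\{1,2,3,4\}$ we get $\eta=11$ and $r=1$. The choices $R=\emptyset$ and $R=\{4\}$ give

$$y_1+y_2+y_3+y_4+3y_5\ge22,\qquad y_1+y_2+y_3+2y_5\ge17.$$

Both inequalities cut off the point.

**Theorem 3.2.** *Every $(Q,R)$-subset inequality is valid for $X$.*

**Proof.** Let $y\in X$, and take an integer $t$ from Lemma 3.1. We first obtain the mixed-integer rounding inequality [17]

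$$s(y)\ge r(\eta-t).$$

It is clear for $t\ge\eta$. For $t\le\eta-1$, (3.3) gives $s(y)\ge r+(q-p)(\eta-1-t)\ge r(\eta-t)$.

Thus the second fraction in (3.4) is at least $\eta-t$. The first is at least $t$, by (3.2) applied to the set $R$. ■

**Remark 1.** For parallel edges with $p=1$, $L=0$, $\ell=0$ and $u=\infty$, both $R$ and $U$ are empty. Then (3.4) reads $r\,y(Q)+(r+1)\,y(K\setminus Q)\ge r\lceil D_Q/(q-1)\rceil$, which is the $Q$-subset inequality of [15].

The next result shows, in particular, that both inequalities of Example 3.1 define facets.

**Theorem 3.3.** *For parallel edges with $\ell=0$ and $u=\infty$, inequality (3.4) defines a facet of $\operatorname{conv}X$ if $r<q-p$ and $d_j\le\eta-(q-p)$ for all $j\notin R$.*

**Proof.** Let $\chi_j$ and $\chi_A$ denote incidence vectors. Define $z$ by $z_j=\eta$ on $R$, $z_j=\eta-d_j$ on $Q\setminus R$, and $z_j=0$ on $S$. Fix $i\in Q\setminus R$ and consider the $k$ points

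$$\begin{aligned}
&z-(q-p-r)\chi_j&&(j\in Q\setminus R),\\
&z-(q-p-r)\chi_i+\chi_j&&(j\in R),\\
&z-\chi_{Q\setminus R}+r\chi_j&&(j\in S).
\end{aligned}$$

By the hypothesis on the demands, they are nonnegative and satisfy (3.1) with equality, using $t=\eta$ in the first two lines and $t=\eta-1$ in the third. At each point, the two fractions in (3.4) equal $t$ and $\eta-t$, so (3.4) is tight. The differences between these points and $z$ are linearly independent, and $\operatorname{conv}X$ is full-dimensional. ■

## 4. The Convex Hull for Parallel Path Networks

**Theorem 4.1.** *For Model (PP), the following constraints describe $\operatorname{conv}X$:*

*(i) the bounds (2.2);*

*(ii) the cutset inequalities (2.3);*

*(iii) the $(Q,R)$-subset inequalities (3.4).*

*They can be separated in $O(|E|+k\log k)$ arithmetic operations, counting rounding as one operation.*

We will write any point of this system as a convex combination of points from two consecutive integral slices. Slicing also underlies [15] and the treatment of circular-ones matrices in [8]. For $t\in\mathbb Z$, let $C_t$ be the set of real vectors that satisfy (2.2) and (3.1). We need one lemma.

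**Lemma 4.2.** *For every integer $t$, we have $C_t\subseteq\operatorname{conv}X$.*

**Proof.** Let $y\in C_t$ and $z_j=\min\{\hat y_j,t-\hat d_j\}$. The polytope

$$\Big\{z':\ \lfloor z\rfloor\le z'\le\lceil z\rceil,\ \ \sum_jz'_j\ge L+pt\Big\}$$

is integral. Hence $z$ is the mean of a random integer point $Z$ of this polytope.

Each $Z_j$ takes values in $\{\lfloor z_j\rfloor,\lceil z_j\rceil\}$ and has mean $z_j$. We may therefore write $Z_j=\lfloor z_j+\xi_j\rfloor$, where the $\xi_j$ are uniform on $[0,1)$ and possibly dependent.

Set $Y_e=\lfloor y_e+\xi_j\rfloor$ for $e\in P_j$. Then $Y$ has mean $y$ and respects the integer bounds. Moreover, $\min\{\hat Y_j,t-\hat d_j\}\ge Z_j$. Thus $Y\in X$ by Lemma 3.1. ■

**Proof of Theorem 4.1.** The constraints are valid by Theorem 3.2. Conversely, let $y$ satisfy all of them. By Lemma 3.1, the solutions $t$ of (3.2) form a nonempty interval. Its right endpoint is

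$$t^*=\min_{|R|<p}\ \frac{\sum_{j\notin R}\hat y_j-L-D_R}{p-|R|}.\tag{4.1}$$

Fix a minimizing set $R$, and edges $e_j\in P_j$ with $y_{e_j}=\hat y_j$. Since (3.1) holds at $t^*$ and (3.2) is tight there for $R$, we have $\hat y_j\ge t^*-\hat d_j$ for all $j\in R$.

Let $\tau=\lfloor t^*\rfloor$ and $a_j=\tau-\hat d_j$. If $y\in C_\tau$, Lemma 4.2 finishes the proof. Otherwise $\phi=\tau+1-t^*$ lies in $(0,1)$, and

$$\sum_j\min\{\hat y_j,a_j\}<L+p\tau.\tag{4.2}$$

Define

$$\omega_j=\min\Big\{a_j,\ \ \hat u_j,\ \ \min_{f\in P_j}\Big(\ell_f+\frac{y_f-\ell_f}{\phi}\Big)\Big\}.$$

Note that $\omega_j\ge\min\{\hat y_j,a_j\}$.

*Step 1. We show that $\sum_j\omega_j\ge L+p\tau$.*

Put $j$ in $Q$, $U$ or $S$ according as the first, second or third term attains $\omega_j$, giving preference to earlier terms. For $j\in S$, let $f_j$ be a minimizing edge. Every $j\in R$ has $\hat y_j>a_j$ and hence $\omega_j=a_j$, so $R\subseteq Q$.

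Define $q$, $B$ and $s=s(y)$ as in Section 3, and let $\rho=B-(q-p)\tau$. Then

$$\sum_j\omega_j=L+p\tau-\rho+s/\phi.$$

Suppose the claim fails. Then $s<\phi\rho$, and in particular $\rho>0$. By (3.3) at $t^*$,

$$\phi\rho>s\ge\rho-(q-p)(1-\phi),$$

which gives $\rho<q-p$. Consequently $q>p$, $\eta=\tau+1$ and $r=\rho$. The corresponding inequality (3.4) says that $t^*+s/\rho\ge\tau+1$, that is, $s\ge\phi\rho$. This is a contradiction.

*Step 2. We split $y$ between $C_\tau$ and $C_{\tau+1}$.*

By (4.2) and Step 1, we can choose real numbers $z^0_j$ with

$$\min\{\hat y_j,a_j\}\le z_j^0\le\omega_j,\qquad\sum_jz^0_j=L+p\tau.$$

Let $z_j=\min\{\hat y_j,a_j+1-\phi\}$, and define $z^1$ by $z=\phi z^0+(1-\phi)z^1$. Inequality (3.1) at $t^*$ gives $\sum_jz_j^1\ge L+p(\tau+1)$.

We claim that for every $e\in P_j$,

$$\begin{aligned}
z^0_j&\le\min\{a_j,u_e\},&\qquad \phi z^0_j+(1-\phi)\ell_e&\le y_e,\\
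z^1_j&\le\min\{a_j+1,u_e\},&\qquad \phi\ell_e+(1-\phi)z^1_j&\le y_e.
\end{aligned}\tag{4.3}$$

The first line follows from $z^0_j\le\omega_j$. For the second there are two cases.

- Suppose $\hat y_j\le a_j$. Then $z_j=\hat y_j\le z_j^0$, so $z^1_j\le\hat y_j\le y_e$. Both inequalities follow.
- Suppose $\hat y_j>a_j$. Then $z_j^0=a_j$, so $z^1_j\le a_j+1$. Also $u_e\ge a_j+1$ by integrality. If $\ell_e\le a_j$, then $\phi\ell_e+(1-\phi)z^1_j\le z_j\le y_e$. Otherwise $\ell_e\ge a_j+1\ge z^1_j$, and the same expression is at most $\ell_e\le y_e$.

Set $y^i_e=\max\{z^i_j,\ell_e\}$ for $i=0,1$ and $e\in P_j$. By (4.3), $y^0\in C_\tau$ and $y^1\in C_{\tau+1}$. Together with $z_j\le y_e$ and $\ell_e\le y_e$, (4.3) also gives

$$\phi y^0+(1-\phi)y^1\le y.$$

Each $C_t$ is closed under raising coordinates up to $u$, and $y\le u$. We can therefore raise $y^0$ and $y^1$ until equality holds. Lemma 4.2 now gives $y\in\operatorname{conv}X$.

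*Separation.* Check the bounds, and sort the numbers $\hat y_j+\hat d_j$. The $p$ largest identify a most violated cutset inequality. For each size $i<p$, the $i$ largest give the best set $R$ in (4.1). If the bounds and cutset inequalities hold, it remains to test (4.2) and the claim of Step 1, which takes linear time. The proof then either places $y$ in the convex hull or exhibits a violated inequality (3.4). ■

**Remark 2.** Longer paths need the new inequalities even when $p=1$. Theorem 5.6 of [15] takes the two-node description on a largest-demand edge $e$ of each path. It adds $y_{e'}\ge y_e$ and $y_{e'}\ge d_e$ for the other edges $e'$ of that path.

Consider three single edges of demand 4, and a fourth path with edges $e,e'$ of demand 1. The point $(y_1,y_2,y_3,y_e,y_{e'})=(2,2,2,0,1)$ satisfies that system but cannot restore $e'$.

Adding the missing bound $y_e\ge1$ is not enough. The point $(\frac32,\frac32,\frac32,1,1)$ remains, because its first four coordinates are the average of the two-node solutions $(2,2,2,0)$ and $(1,1,1,2)$. It violates $y_1+y_2+y_3+2y_e\ge7$, which is (3.4) with $Q=\{1,2,3\}$ and $\ell_e=1$.

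## 5. The Convex Hull for Networks with Few Hubs

We now turn to Model (NRP). In taking minors, we keep parallel edges and discard loops. Two nodes joined by at least two parallel edges count as 2-connected. A *bond* is a minimal nonempty cut. Recall that a minor-closed class has *few hubs* if, for some $N$, each of its 2-connected members has at most $N$ nodes of degree greater than $N$.

**Theorem 5.1.** *Fix a minor-closed class $\mathcal G$ with few hubs, and consider Model (NRP) on networks $G\in\mathcal G$.*

*(i) Given $y^0\in\mathbb Z^E_+$, one can construct in polynomial time a linear system, with $|E|^{O(1)}$ variables and constraints, whose projection is $\operatorname{conv}X(G,d)\cap(y^0+[0,1]^E)$.*

*(ii) Optimization and separation over $\operatorname{conv}X(G,d)$ take polynomial time.*

All constants in this section, including exponents, depend only on $\mathcal G$. The feasible set is the product of the feasible sets of the blocks of $G$, and one-edge blocks are trivial. We therefore assume that $G$ is 2-connected. Three lemmas precede the proof.

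### 5.1. Decomposing the network

The fan $\mathrm{Fan}_n$ consists of a path on $n$ nodes, called the *rim*, and a *center* joined to each rim node by a *spoke*. We use two known facts.

**Star–comb lemma.** For every $m$ there is a number $\sigma(m)\ge m$ such that a connected graph with at least $\sigma(m)$ marked nodes contains one of the following:

- a subdivided star with $m$ marked leaves;
- a *comb*, that is, a path joined to $m$ marked nodes by disjoint, possibly trivial, paths.

To see this, take a minimal tree containing the marked nodes and suppress its unmarked nodes of degree two. A large tree has a node of large degree or a long path. Note that if the marked nodes have a common neighbor outside the graph, a comb yields a $\mathrm{Fan}_m$ minor.

**Seymour's lemma** [7, Theorem 3.4]. If $C$ is a largest circuit of a connected matroid $M$, then all circuits of $M/C$ are smaller than $C$. By duality, deleting a largest bond from a 2-connected graph leaves a graph whose bonds are all smaller.

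For $H\subseteq E$, let the *boundary* $\partial H$ be the set of nodes incident with both $H$ and $E\setminus H$. A partition of $H$ into $H_1,\dots,H_m$ is a *chain* if there are distinct nodes $v_0,\dots,v_m$ with $\partial H_i=\{v_{i-1},v_i\}$ and $\partial H=\{v_0,v_m\}$.

**Lemma 5.2.** *One can construct in polynomial time a rooted tree of edge sets, called pieces, with the following properties.*

*(i) The root is $E$, the children of a piece partition it, and the leaves are single edges.*

*(ii) The depth and the sizes of all boundaries are $O(1)$.*

*(iii) The boundaries of the root's children lie in a common set $Z$ with $|Z|\le N$.*

*(iv) The children of any other piece are $O(1)$ in number or form a chain.*

**Proof.** Contracting rim edges of a large fan produces many nodes of large degree. Hence $\mathrm{Fan}_n\notin\mathcal G$ for some $n$.

Let $Z$ be the set of nodes of degree greater than $N$. The children of the root are the single edges with both ends in $Z$ and, for each component of $G-Z$, the set of edges with an end in that component.

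*Each such child, viewed as a graph, has bonds of size $O(1)$.* Let $m=\max\{n,N+1\}$. Suppose a node of $Z$ sends more than $N\sigma(m)$ edges into one component. It then has at least $\sigma(m)$ neighbors there. A star with $m$ leaves would violate the degree bound in the component, and a comb would give a $\mathrm{Fan}_n$ minor. So the child has maximum degree at most $N'=N\sigma(m)$. To bound the size of a bond, contract one of its two connected shores and repeat the argument with $N'$ in place of $N$.

*Recursive step.* Let $H$ be a nonroot piece with bounded boundary and bounded bonds. Consider its block forest, whose vertices are the blocks and cut nodes of $H$. If $H=E$, the forest has one vertex. Otherwise, since $G$ is 2-connected, every leaf or isolated block of the forest contains a node of $\partial H$ that is not a cut node of $H$. Thus the forest has $O(1)$ leaves and isolated vertices.

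Call a vertex of the forest *special* if its degree is not two, if it is a cut node in $\partial H$, or if it is a block with a non-cut node in $\partial H$. There are $O(1)$ special vertices, each of degree $O(1)$. Removing them leaves $O(1)$ paths, and the blocks along each path form a chain. Make the special blocks and the unions of these chains the children of $H$. Give each such union its blocks as children.

Finally, split each block with more than one edge into the single edges of a largest bond and the remainder, if that is nonempty. The bond can be found by enumeration. The remainder has bounded boundary and, by Seymour's lemma, strictly smaller bonds. Recursing on the remainders therefore ends after $O(1)$ rounds. ■

### 5.2. Short integer exchanges

The next lemma is in the spirit of the norm bounds for multistage and 4-block integer programs [11, 13]. The version we need has a short direct proof.

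**Lemma 5.3.** *Let $A$ be a $0,\pm1$ matrix whose $n$ columns are the nodes of a rooted forest of depth $O(1)$. Suppose that, with $O(1)$ exceptions, the support of each row lies on one path from a root to a leaf. If $\ker A$ is one-dimensional, it is spanned by an integer vector with entries of absolute value $n^{O(1)}$.*

**Proof.** Set aside the $\gamma$ exceptional rows, and let $h$ be the number of levels. Process the levels from the deepest upward. For each column that occurs in a remaining row, choose one such row as its pivot row and put that row aside. Eliminate the column from the other remaining rows by cross-multiplication. Those rows are then supported on ancestors of the column.

A row changes at most once per level, so all coefficients stay bounded by a constant $a$. Give one non-pivot variable the value $(a!)^h$, give the others the value zero, and solve from the roots downward. This produces a kernel basis for the nonexceptional rows, consisting of integer vectors with entries $O(1)$.

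The basis has at most $\gamma+1$ members, since $\dim\ker A=1$. In this basis the exceptional rows have entries $O(n)$. Cramer's rule completes the proof. ■

We will also use the boundary cut functions familiar from flow algorithms on graphs of small treewidth [10]. For $y\ge0$, $H\subseteq E$ and $W\subseteq V$, let

$$\kappa_y(H,W)=\min\{y(H\cap\delta(W')):\ W'\cap\partial H=W\cap\partial H\}.$$

This value depends only on the unordered split that $W$ induces on $\partial H$, and it is zero for the trivial split. When $|\partial H|=2$, we write $\kappa_y(H)$ for the value at the one nontrivial split. Then $\kappa_y(\{e\})=y_e$, and (2.1) says that $\kappa_y(E\setminus\{e\})\ge d_e$ for all $e$.

If $H$ is the disjoint union of $H_1,\dots,H_m$, then

$$\kappa_y(H,W)=\min\Big\{\sum_i\kappa_y(H_i,W'):\ W'\cap\partial H=W\cap\partial H\Big\}.\tag{5.1}$$

Only the intersection of $W'$ with $\bigcup_i\partial H_i$ matters in this minimum.

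**Lemma 5.4.** *There is an integer $\Delta=|E|^{O(1)}$ with the following property. If $y^1,y^2\in P(G,d)$ and $\|y^2-y^1\|_\infty>\Delta$, then some nonzero $z\in\mathbb Z^E$ satisfies*

$$y^1+z\in P(G,d),\qquad y^2-z\in P(G,d),$$

*with $2z_e$ between $0$ and $y^2_e-y^1_e$ for every $e$.*

**Proof.** We build a linear system, tailored to the pair $y^1,y^2$, to which Lemma 5.3 applies.

For each piece $H$ and each nontrivial split of $\partial H$, introduce variables $x(H,W)$ and $\bar x(H,W)$. They will be lower bounds on $\kappa_y(H,W)$ and $\kappa_y(E\setminus H,W)$. For a trivial split, both symbols mean zero. The constraints are as follows, with $H_i$ ranging over the children of the piece in question.

(a) At a leaf $e$, identify $x(\{e\})$ with $y_e$. Require $y_e\ge0$ and $\bar x(\{e\})\ge d_e$.

(b) At a nonroot inner piece $H$ whose children do not form a chain, require for all $W$ and $i$ that

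$$x(H,W)\le\sum_jx(H_j,W),\qquad\bar x(H_i,W)\le\bar x(H,W)+\sum_{j\ne i}x(H_j,W).$$

(c) At the root, introduce a variable $g(W)$ for each $W\subseteq Z$. Require

$$g(W)=\sum_jx(H_j,W),\qquad\bar x(H_i,W)\le g(W)-x(H_i,W).$$

(d) At a nonroot piece $H$ whose children form a chain, put $H_0=E\setminus H$. The sets $H_0,\dots,H_m$ form a ring, so $\kappa_y(E\setminus H_i)=\min_{j\ne i}\kappa_y(H_j)$. Write $x_i=x(H_i)$ and $\bar x_i=\bar x(H_i)$ for $i\ge1$, and put $x_0=\bar x(H)$ and $\bar x_0=x(H)$. Let $I$ consist of $0$, an index minimizing $\kappa_{y^1}(H_i)$, and an index minimizing $\kappa_{y^2}(H_i)$. With one new variable $\mu_H$, require

$$\bar x_i\le x_j\quad(i\ne j,\ \{i,j\}\cap I\ne\emptyset),\qquad\qquad\bar x_i\le\mu_H\le x_i\quad(i\notin I).$$

*Every solution projects into $P(G,d)$.* The constraints in (d) imply $\bar x_i\le x_j$ for all $i\ne j$. By (5.1), induction up the tree gives $x(H,W)\le\kappa_y(H,W)$. Induction down the tree then gives $\bar x(H,W)\le\kappa_y(E\setminus H,W)$. Now (a) gives (2.1).

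*Both $y^1$ and $y^2$ extend to solutions.* Give the variables their true $\kappa$-values, define $g$ by its equation, and set $\mu_H=\min_ix_i$. The constraints in (d) hold because $I$ contains a minimizing index. Call these solutions $v^1$ and $v^2$.

*The matrix has the structure required by Lemma 5.3.* Store $g$ at the root and $\mu_H$ at $H$. Store the variables $x,\bar x$ of a piece at its parent if the parent falls under (b), or if it falls under (d) and the piece's index lies in $I$. Otherwise store them at the piece itself. Each piece now stores $O(1)$ variables, which we arrange in a path. Apart from the $2^{|Z|}$ equations in (c), every constraint involves only variables on one path from the root to a leaf.

We finish with the cone argument of Cook, Gerards, Schrijver and Tardos [6]. Write the system as $Av\ge b$, in $n=O(|E|)$ variables. Let $A'$ be $A$ with the rows of the identity matrix appended.

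Consider the cone of vectors $w$ such that each entry of $A'w$ is zero or has the sign of the corresponding entry of $A'(v^2-v^1)$. This cone is pointed, and each extreme ray spans the kernel of a set of rows of $A'$. By Lemma 5.3, the rays have integer generators of sup-norm at most some $\Gamma=|E|^{O(1)}$. Carathéodory's theorem gives $v^2-v^1=\sum_i\lambda_iw^i$, with $\lambda_i\ge0$ and at most $n$ such generators $w^i$.

Take $\Delta=2n\Gamma$. Some generator $w=w^i$ has $\lambda_i>2$ and a nonzero $y$-part $z$. Then $2A'w$ lies, entry by entry, between $0$ and $A'(v^2-v^1)$. Hence $v^1+w$ and $v^2-w$ solve the system, and $z$ is as required. ■

### 5.3. Proof of Theorem 5.1

Let $X'$ be the set of points of $X(G,d)$ within sup-distance $\Delta+1$ of $y^0$.

*Step 1. The hulls of $X(G,d)$ and $X'$ agree on the cube $y^0+[0,1]^E$.*

The intersection of $\operatorname{conv}X(G,d)$ with the cube is a rational polytope. Each of its vertices $y$ is therefore the average of a finite list of points of $X(G,d)$, with repetitions allowed. Keeping the length of the list fixed, minimize the sum of the squared Euclidean norms of its points.

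If two of the points were more than $\Delta$ apart, the exchange in Lemma 5.4 would preserve their sum and reduce this quantity by at least $2\|z\|_2^2$. So all points of the list are within $\Delta$ of one another, and hence of $y$. They belong to $X'$.

*Step 2. The hull of $X'$ has a formulation of polynomial size.*

Make the tree of pieces binary by suppressing pieces with one child and merging siblings one at a time. Merge the members of a chain in their natural order. All boundaries remain $O(1)$.

A *state* of a piece $H$ is a list of integer candidates for the values $\kappa_y(H,\cdot)$ and $\kappa_y(E\setminus H,\cdot)$ at the nontrivial splits. Each candidate must lie within $|E|(\Delta+1)$ of the corresponding value at $y^0$, as the true values do for $y\in X'$. Each piece therefore has polynomially many states.

At a leaf $e$, the first value is $y_e$. We require that $y_e\ge0$, that $|y_e-y_e^0|\le\Delta+1$, and that the second value be at least $d_e$.

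Call a triple of states for $H$ and its children $H_1,H_2$ *consistent* if it satisfies (5.1) for the three unions

$$H=H_1\cup H_2,\qquad E\setminus H_1=(E\setminus H)\cup H_2,\qquad E\setminus H_2=(E\setminus H)\cup H_1.$$

Induction up and then down the tree shows that the assignments of states in which all triples are consistent correspond exactly to the points of $X'$.

We turn this dynamic program into a linear system as in [16]. At each inner piece, take a probability distribution on the consistent triples. Require any two distributions that involve the same piece to induce the same distribution on its states. Let $y_e$ be the mean capacity at leaf $e$.

Every point of $X'$ gives a solution of this system. Conversely, sampling states from the root downward writes the vector $y$ of any solution as a convex combination of points of $X'$. Adding the constraints of the cube proves (i).

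*Step 3. Optimization and separation.*

A cost vector $c$ with a negative entry makes the problem unbounded, so let $c\ge0$. Compute an optimum $y^2$ over $P(G,d)$, using the linear program with flow variables. Let $y^1$ be an integer optimum closest to $y^2$ in the $\ell_1$-norm.

Suppose that $\|y^2-y^1\|_\infty>\Delta$, and take $z$ from Lemma 5.4. The optimality of $y^2$ gives $cz\le0$. Then $y^1+z$ is a closer integer optimum, a contradiction.

Thus the dynamic program with $y^0=\lfloor y^2\rfloor$ finds an optimal solution. Separation follows from the equivalence of optimization and separation [9]. ■

## 6. Networks with Many Hubs

**Theorem 6.1.** *If a minor-closed class $\mathcal G$ does not have few hubs, then Model (NRP) with binary data is NP-hard on $\mathcal G$.*

For such a class, the convex hulls have no polynomial-time separation algorithm unless P = NP [9]. Nor do they have a complete description by inequalities with polynomial-time checkable certificates, unless NP = coNP [12].

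We first identify the unavoidable networks. A *bundle* is a set of parallel edges. Let $\mathrm{Ring}_n$ be a cycle of length $n$ with every edge replaced by a bundle of size $n$. Let $\mathrm{Theta}_n$ consist of $n$ parallel paths of length two, with the first edge of each replaced by a bundle of size $n$. Like fans, these networks are series-parallel.

**Lemma 6.2.** *A minor-closed class without few hubs contains every $\mathrm{Fan}_n$, every $\mathrm{Ring}_n$, or every $\mathrm{Theta}_n$.*

**Proof.** Suppose not. In each family, every member is a minor of the next. So there is an $n\ge3$ for which the class excludes all three networks. Put

$$s=\sigma(n)^2,\qquad\nu=s^2,\qquad m=2n(3s+\nu+n\nu)+1.$$

Take a 2-connected member $G$ with at least $2\nu$ nodes of degree greater than $m\sigma(m)$.

Each such node $v$ is joined to some node $w$ by $m$ internally disjoint paths. Indeed, either $v$ has $m$ parallel edges to one neighbor, or it has at least $\sigma(m)$ neighbors. In the latter case, apply the star–comb lemma in the connected graph $G-v$, where a comb is impossible. We thus obtain $\nu$ distinct pairs $\{v,w\}$, each with a family of $m$ paths.

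Any path $P$ of $G$ meets the interiors of fewer than $2n$ members of such a family. Otherwise one of the at most two components of $P-v$ meets the interiors of $n$ members. Following these members from $v$ to their first nodes on that component gives a $\mathrm{Fan}_n$ minor.

Form $G^+$ by adding one *virtual* edge for each of the $\nu$ pairs. We use two facts about connected matroids.

- For every element, deleting it or contracting it preserves connectedness (Tutte; see [18, Theorem 4.3.1]).
- If there are at least two elements, and the largest circuit and cocircuit have sizes $c$ and $c^*$, then there are at most $cc^*/2$ elements [14].

By the first fact, the cycle matroid of $G^+$ has a connected minor on the virtual edges. By the second, this minor has a circuit or cocircuit of size at least $s$. Hence some cycle or bond of $G^+$ contains $s$ virtual edges.

In the cycle case, let $J$ be that cycle. In the bond case, let $J$ consist of $s$ virtual edges of the bond and a minimal tree in each shore connecting their ends. In both cases $J$ is the union of at most $3s$ edge-disjoint paths. Its nodes and nonvirtual edges are therefore covered by at most $3s+\nu$ paths of $G$, some possibly trivial.

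For each virtual edge of $J$, choose $n$ paths from its family, one at a time. Each new path must share no edge, and none of its interior nodes, with the covering paths or the paths already chosen. Any one earlier path rules out at most $2n$ candidates: fewer than $2n$ through their interiors, and at most one that is a single edge. By the choice of $m$, the selection succeeds. Thus $G$ contains a subdivision of the graph obtained from $J$ by replacing every virtual edge with a bundle of size $n$.

In the cycle case, this gives a $\mathrm{Ring}_n$ minor. In the bond case, the $s$ virtual edges join distinct pairs, so they have at least $\sigma(n)$ distinct ends in one of the two trees. Mark these ends and contract the other tree. A star now gives $\mathrm{Theta}_n$, and a comb gives $\mathrm{Fan}_n$. Every case is a contradiction. ■

**Proof of Theorem 6.1.** By Lemma 6.2, it suffices to prove hardness on the minors of each of the three families.

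We start from the problem of *simultaneous incongruences* [19]. Given pairs $(a_i,b_i)$ with $a_i\ge2$ and $0\le b_i<a_i$, it asks for an integer $x$ with $x\not\equiv b_i\pmod{a_i}$ for all $i$. This is NP-hard even when the moduli are written in unary. To encode 3-SAT, assign the $j$th prime to the $j$th variable and forbid all residues except 0 and 1. For each clause, forbid its one falsifying residue modulo the product of its primes.

Let $\psi_{a,b}(x)=(x-b)\bmod a$. The sum

$$\psi_{a,b+1}(x)+\sum_{0\le b'<a,\ b'\ne b}\psi_{a,b'}(x)$$

equals $\binom a2-1+a$ if $x\equiv b\pmod a$, and $\binom a2-1$ otherwise. It is therefore also NP-hard, given a list of pairs in unary, to minimize

$$\Psi(x)=\sum_i\psi_{a_i,b_i}(x)\qquad\text{over }x\in\mathbb Z.$$

For either problem, let $n$ be the number of pairs, and put $\Lambda=\prod_ia_i$ and $M=3n\Lambda^2$. Both problems are periodic in $x$ with period $\Lambda$.

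*The bundle for $(a_i,b_i)$.* It has $a_i+1$ edges, each of cost $a_i$. One edge has demand $M+b_i$, and the others have demand $M$. The total demand $D_i$ is congruent to $b_i$ modulo $a_i$. Let $Y_i$ denote the total capacity of the bundle.

Suppose some cut contains the bundle, and its other edges have total capacity at most an integer $x$. Summing (2.1) over the bundle gives $a_iY_i\ge D_i-(a_i+1)x$. Rounding up to a multiple of $a_i$ bounds the cost of the bundle:

$$a_iY_i\ge D_i-(a_i+1)x+\psi_{a_i,b_i}(x).\tag{6.1}$$

Conversely, let $x$ be an integer with $0\le x<\Lambda$, and define $Y_i$ by equality in (6.1). For edges $e$ of the bundle, the integers $Y_i+x-d_e$ are at least $(M+b_i-x)/a_i-b_i\ge0$, and their sum is at least $Y_i$. We can thus distribute $Y_i$ so that $0\le y_e\le Y_i+x-d_e$. This restores every edge of the bundle, provided the rest of the network can carry $x$ units between its ends. Moreover, $Y_i\ge M-x\ge n\Lambda$.

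Let $\theta=\sum_i(a_i+1)$.

**Case 1: rings.** Arrange the $n$ bundles and one further edge $e_0$ in a cycle. Give $e_0$ demand zero and cost $\theta$.

By (6.1) with $x=y_{e_0}$, a feasible solution costs at least $\sum_iD_i+\Psi(x)$. For every integer $x\in[0,\Lambda)$ this cost is attained, since all $Y_i\ge x$. The optimal value is therefore $\sum_iD_i+\min\Psi$.

**Case 2: thetas.** Take nodes $u,v,w_1,\dots,w_n$. Join $u$ to $w_i$ by the $i$th bundle, and $w_i$ to $v$ by an edge $f_i$ of demand $h=n\Lambda$. Add an edge $e_0=uv$ of demand zero. Every edge at $v$ has cost $\theta$. This network is a minor of a large theta.

For a feasible $y$, put $x=y(\delta(v))-h$. Inequality (2.1) for $f_i$ and $\delta(v)$ gives $y_{f_i}\le x$. Applying (6.1) to the cuts $\delta(w_i)$ shows that the cost is at least $\theta h+\sum_iD_i+\Psi(x)$.

To attain this cost for an integer $x\in[0,\Lambda)$, set $y_{f_i}=x$ and $y_{e_0}=h-(n-1)x\ge x$, and fill the bundles as above. The path $w_i,v,u$ supplies the $x$ units that bundle $i$ needs. If $f_i$ fails, its $h$ units cross bundle $i$ and reach $v$ through $e_0$ and the other $n-1$ paths. So the optimal value again determines $\min\Psi$.

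**Case 3: fans.** Here we reduce directly from simultaneous incongruences. For a pair $(a,b)$, put

$$\alpha=M+b+1,\qquad\beta=M+b+a-1.$$

A *stage* has three consecutive rim nodes, with $a$, $1$ and $a$ spokes respectively. Its two inner rim edges have demands $\alpha$ and $\beta$, in that order. Each of its spokes has demand $2\beta$.

For every pair, take a stage followed by its mirror image. Join all these stages in sequence by *connectors*, which are edges of demand zero. Add two more connectors, from the two ends of the rim to the center. The result is a fan with parallel spokes, and so is a minor of a larger fan.

For each spoke of each stage, consider inequality (2.1) for the cut around the three nodes of that stage. Let the objective be the sum of the left sides of these inequalities. The optimum equals the sum of their right sides exactly when some feasible integer solution makes all of them tight. We show that this happens if and only if the incongruences are solvable.

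Suppose first that all of them are tight. Let $x$ and $x'$ be the capacities of the connectors entering and leaving an unmirrored stage. All its spokes have a common capacity $t$, and

$$x+x'+2at=2\beta.$$

The cuts around its first and third nodes give $x+at\ge\alpha$ and $x'+at\ge\beta$. Hence

$$\alpha\le x+at\le\beta,\tag{6.2}$$

and so $x\not\equiv b\pmod a$.

Also, $x'+at$ lies in $[\beta,2\beta-\alpha]$, an interval of $a-1$ integers. Thus $x'$ determines $t$, and then $x$. The mirrored stage obeys the same relations, so the connector leaving it has capacity $x$ again. One integer $x$ therefore satisfies all the incongruences.

Conversely, let $x\in[0,\Lambda)$ satisfy them. In each stage and its mirror image, choose the integer $t$ given by (6.2), and put $x'=2\beta-x-2at$. Give the inner rim edges capacity $2\beta$. Then $0\le x'\le3\Lambda$ and $at\ge M-\Lambda$. In particular, $at\ge3\Lambda$ and $t\ge a$.

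Each connector leaving a stage ends at the center, or at a node of the adjacent stage whose spokes have total capacity at least $3\Lambda$. It can therefore deliver its full capacity to the center. We check the failures in a stage; the mirrored stages are symmetric.

- If a spoke fails, the other spokes and the two connectors supply $2at+x+x'=2\beta$ units.
- If the first inner rim edge fails, its two sides reach the center with capacities $x+at\ge\alpha$ and $x'+at+t\ge\alpha$.
- If the second fails, the corresponding capacities are $x+at+t\ge\alpha+a\ge\beta$ and $x'+at\ge\beta$.

The solution is feasible and makes all the chosen inequalities tight. ■

## 7. Conclusion

For parallel path networks, one family of rounding inequalities gives the convex hull under any number of failures on distinct paths and any integer capacity bounds. For single failures, a minor-closed class has tractable convex hulls exactly when it has few hubs, unless P = NP. The obstructions are fans, rings of bundles and thetas of bundles.

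Two questions remain open. The formulation in Theorem 5.1 depends on the unit cube, and we do not know whether a single polynomial-size formulation always describes the whole hull for these classes. We also do not know whether the same classification holds for a fixed number $p\ge2$ of failures, where restoration in a general network becomes a multicommodity flow problem.
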